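# A SUBGRADIENT-VOLUME FRAMEWORK FOR SHARP GENERALIZATION BOUNDS WITH CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a loss is Lipschitz in a $d$-dimensional parameter and $\sigma$-sub-Gaussian at each parameter value. Its uniform generalization gap over a $p$-norm ball is then at most about $\sigma\sqrt{2d\log R/n}$, where $R$ is the Lipschitz constant times the radius, divided by $\sigma$. We ask how much of the factor $d\log R$ survives when the loss is convex. The answer is given by one number, the volume of the set of approximate tangent planes of the risk. We prove an upper bound in terms of this volume, and a nearly matching lower bound around every convex risk. The volume may be taken from the training loss alone. In the worst case, convexity halves the dimension: $2d\log R$ becomes $d\log R$. For bounded convex losses it becomes $(d-1)\log R$ on the Euclidean ball, and $2(d-1)\log\log R$ on the cube and the $\ell_1$ ball. All three leading constants are optimal.

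## 1 INTRODUCTION

A uniform generalization bound certifies all hypotheses at once, so it covers the output of any learning algorithm. Its size depends on how many hypotheses can overfit independently of one another. We study this number for convex losses.

Let $\mathcal W=\{w\in\mathbb R^d:\|w\|_p\le W\}$, and let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from $P_Z$. For a loss $\ell$, write

$$L(w)=\mathbb E\,\ell(w,Z),\qquad \hat L(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \Delta(S)=\sup_{w\in\mathcal W}|L(w)-\hat L(w)|.$$

Anonymous (2027) uses the data processing inequality (DPI) to bound $\Delta(S)$ for $C$-Lipschitz, $\sigma$-sub-Gaussian losses. The attraction of that bound is that the ratio

$$R:=CW/\sigma$$

enters only through a logarithm, so very steep losses are allowed. Still, whenever the bound is below $2\sigma$, it is at least $\sigma\sqrt{2d\log R/n}$. This is the price of $R^d$ unrelated hypotheses.

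Two of the three examples in that paper have convex losses, and the values of a convex function at nearby points are related. This suggests a question: **how many hypotheses does a convex problem have to pay for, and what determines the number?**

We make three contributions.

- We define the *subgradient volume* $\mathcal N(F)$ of a convex function $F$. We show that $\mathcal N(L)$, or its empirical version $\mathcal N(\hat L)$, can replace $R^d$.
- Near every convex risk $F$ we construct a loss that almost attains this bound. For $d\ge2$ and large $R$ and $n$, this determines the worst-case gap near $F$ within an asymptotic factor $\sqrt{1-1/d}$. The factor tends to $1$ when $\mathcal N(F)$ outgrows every power of $\log R$.
- We find the exact leading term for all convex losses on any $p$-norm ball, and for bounded convex losses when $p\in\{1,2,\infty\}$. For $p\in\{1,\infty\}$ the logarithm becomes an iterated logarithm.

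### 1.1 Related Works

Uniform bounds for stochastic convex programs are usually obtained by covering the parameter set, without using convexity (Shapiro & Nemirovski, 2005; Shalev-Shwartz et al., 2009). When $R$ is of order one, little is lost. Feldman (2016) proved a lower bound of order $CW\sqrt{d/n}$ for convex losses, and Cheng et al. (2026) give matching rates without convexity. Feldman also showed that uniform convergence can fail for bounded convex losses on a disc if there is no Lipschitz bound. Our results describe the range between these extremes, and our hard instances use his random maximum of affine functions. Carmon et al. (2024) exploit convexity to bound the excess risk of empirical minimizers, which is a different quantity from $\Delta(S)$. We know of no earlier uniform bound for general convex losses that improves on the $R$-dependence of the nonconvex case.

The geometric ideas have a long history. Half-dimensional exponents appear in the approximation of convex bodies by polytopes (Dudley, 1974; Bronshtein & Ivanov, 1975). Our local neighborhoods are versions of Macbeath regions, as used in economic cap coverings (Bárány & Larman, 1988). Naszódi et al. (2020) and Arya et al. (2023) use volume-product inequalities for such approximation and covering problems in high dimension.

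For constant $F$, the subgradient volume is a close relative of the Holmes–Thompson volume of a ball in Funk geometry. Faifman et al. (2023) computed the growth of that volume for polytopes and found its minimum over unconditional bodies. Our estimates of order $(\log R)^d$ are elementary analogues of theirs. What is new here is the two-sided link between such a volume and generalization, together with the sharp bounds that follow.

## 2 MAIN RESULTS

Fix $p\in[1,\infty]$ and let $1/p+1/q=1$. We assume $R\ge4$, which can be arranged by increasing $C$. Lebesgue measure is written $|\cdot|$. The letter $c$ and the symbol $O(\cdot)$ denote universal constants, which may change from line to line.

**Assumption 1.** *($C$-Lipschitz Loss).* For every $z$, the function $\ell(\cdot,z)$ is $C$-Lipschitz on $\mathcal W$ for $\|\cdot\|_p$.

**Assumption 2.** *($\sigma$-Sub-Gaussian Loss).* $\mathbb E\,e^{t(\ell(w,Z)-L(w))}\le e^{t^2\sigma^2/2}$ for all $w\in\mathcal W$ and $t\in\mathbb R$.

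**Assumption 3.** *(Convex Loss).* For every $z$, the function $\ell(\cdot,z)$ is convex on $\mathcal W$.

Throughout, $F$ is a convex $C$-Lipschitz function on $\mathcal W$. The plane of slope $g$ through $(w,F(w))$ rises above the graph of $F$ by at most

$$D_F(w,g):=\max_{u\in\mathcal W}\{F(w)+\langle g,u-w\rangle-F(u)\}\ \ge0 .$$

**Definition 1.** *(Subgradient Volume).* Set

$$G_F(w):=\{g:\|g\|_q\le2C,\ D_F(w,g)\le\sigma\},\qquad \mathcal N(F):=\Big(\frac d\sigma\Big)^d\int_{\mathcal W}|G_F(w)|\,dw .$$

Let $\mathcal C(F)$ be the class of problems $(\ell,P_Z)$ that satisfy Assumptions 2 and 3, have a $2C$-Lipschitz loss, and obey $\sup_{\mathcal W}|L-F|\le\sigma$. Any problem satisfying Assumptions 1–3 belongs to $\mathcal C(L)$.

**Theorem 1.** *(Upper Bound). For every problem in $\mathcal C(F)$, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\Delta(S)\le\sigma\sqrt{\frac{2\log(\mathcal N(F)/\delta)}n}+c\sigma\sqrt{\frac dn}.\tag{1}$$

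**Theorem 2.** *(Lower Bound Around Every Risk). For every $F$ there is a problem in $\mathcal C(F)$, with $|\ell(w,z)-F(w)|\le\sigma$ for all $w,z$, such that for every $n\ge1$, with probability at least $3/4$,*

$$\sup_{w\in\mathcal W}\big(L(w)-\hat L(w)\big)\ge\sigma\tanh\sqrt{\frac{2\log(\mathcal N(F)/\log R)}n}-c\sigma\sqrt{\frac dn}.\tag{2}$$

**Theorem 3.** *(Range of the Subgradient Volume). For every $p$ and every $F$,*

$$(2\log R)^d\le\mathcal N(F)\le(68\sqrt R)^d.\tag{3}$$

*For every $p$, some $F$ has $\mathcal N(F)\ge(2\sqrt R)^d$.*

**Remark 1.** Put $H=\log\mathcal N(F)$, and let $\Gamma_n(F)$ be the supremum over $\mathcal C(F)$ of the median of $\Delta(S)$. By (3), $H\ge d\log\log R$, so the remainders in (1) and (2) are of lower order as $R\to\infty$. If also $n/H\to\infty$, then uniformly in $d$, $p$ and $F$,

$$\sqrt{1-\frac{\log\log R}{H}}-o(1)\ \le\ \frac{\Gamma_n(F)}{\sigma\sqrt{2H/n}}\ \le\ 1+o(1).$$

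The square root on the left is at least $\sqrt{1-1/d}$.

**Corollary 1.** *(Empirical Bound). Under Assumptions 1–3, if $n\ge d$, then (1) holds with $\mathcal N(\hat L)$ in place of $\mathcal N(F)$.*

The proofs are in Appendix A.

### 2.1 Discussion

Given $C$ and $\sigma$, Corollary 1 depends on the data only through the averaged training objective $\hat L$. An empirical Rademacher complexity, by contrast, needs all $n$ individual losses. There is no $\log n$ in any of the bounds.

The tolerance $|L-F|\le\sigma$ in the definition of $\mathcal C(F)$ is needed for a lower bound. If $L$ is exactly affine, then almost every $\ell(\cdot,Z)$ is affine, because its midpoint convexity defects are nonnegative and have mean zero. Theorem 2 shows that this rigidity disappears once the risk can move by the noise level of one observation.

## 3 THE FRAMEWORK AND COMPARISON WITH OTHER BOUNDS

### 3.1 Proof sketch

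Both directions rest on a polarity. If $F$ has few approximate slopes at $w$, then it is nearly affine on a large neighborhood of $w$, and conversely.

For Theorem 1, take the prior $Q$ with density proportional to $|G_F(w)|$. The function $F$ is nearly affine on a neighborhood of $w$ polar to $G_F(w)-G_F(w)$. On this neighborhood, convexity turns sub-Gaussian values into sub-Gaussian increments. The Bourgain–Milman inequality shows that every such neighborhood has prior mass at least $c^{-d}/\mathcal N(F)$ (Proposition 1). Chaining finishes the proof.

For Theorem 2, use the opposite inequality, due to Blaschke and Santaló. It shows that a plane whose slope is central in $G_F(w)$ can be raised by $2\sigma$ while cutting off only a small cap. Random selection then gives many planes, each with a point that lies in no other cap (Proposition 2). Switching the planes on independently produces independent losses at these points.

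### 3.2 Comparison with the DPI-based proof

Anonymous (2027) compares the uniform distribution on a small norm ball around the worst-case hypothesis with a uniform prior. The cost is their order-$\infty$ Rényi divergence, the logarithm of a volume ratio. Proposition 1 bounds the same cost for a prior and neighborhoods adapted to the risk. We use it through a packing argument so that it can be chained.

If the condition $D_F\le\sigma$ is dropped from Definition 1, the volume becomes $e^{O(d)}R^d$, which is the nonconvex count. Convexity confines the pairs $(w,g)$ to a tube of relative width $R^{-1/2}$ around the $d$-dimensional graph of the subdifferential. This explains the factor one half.

## 4 EXAMPLES

Table 1 collects the consequences, which are proved in Appendix B. "Bounded" means $|\ell|\le\sigma$. This implies Assumption 2, and any loss with values in an interval of length $2\sigma$ can be shifted to satisfy it. The first row is a routine baseline.

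| Losses satisfying Assumptions 1 and 2 | Norm | Leading term $A$ |
|---|---|---|
| all, or all bounded | any $p$ | $2d\log R$ |
| convex | any $p$ | $d\log R$ |
| convex and bounded | $p=2$ | $(d-1)\log R$ |
| convex and bounded | $p\in\{1,\infty\}$ | $2(d-1)\log\log R$ |

Table 1: For $d\ge2$, $R\ge8$ and $n\ge A^{3/2}$, the worst-case median of $\Delta(S)$ in each class equals $\sigma\sqrt{A/n}+O(\sigma\sqrt{d/n})$.

### 4.1 Example 1: Arbitrary convex losses

The upper bound in (3) gives a closed form that also covers an unbounded hypothesis space.

**Corollary 2.** *(Convexity Halves the Dimension). Let Assumptions 1–3 hold on $\mathbb R^d$, and put $R(w)=\max\{4,C\|w\|_p/\sigma\}$. With probability at least $1-\delta$, every $w\in\mathbb R^d$ satisfies*

$$|L(w)-\hat L(w)|\le\sigma\sqrt{\frac{d\log R(w)+2\log(1/\delta)}n}+c\sigma\sqrt{\frac dn}.$$

As $R\to\infty$, convex problems therefore need half as many samples as nonconvex ones for the same small uniform error.

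### 4.2 Example 2: Bounded losses on the Euclidean ball

Bounded convex problems belong to $\mathcal C(0)$. For $p=2$ and $d\ge2$, we have $\log\mathcal N(0)=\frac{d-1}2\log R+O(d)$. On the disc, the worst-case gap is thus $\sigma\sqrt{\log R/n}$ to leading order. This is the exact rate at which Feldman's failure of uniform convergence sets in as $R\to\infty$.

### 4.3 Example 3: Bounded losses on the cube and the $\ell_1$ ball

For $p\in\{1,\infty\}$ we have $\mathcal N(0)\le(15\log(1+4R))^d$, near the lower end of (3). Theorems 1 and 2 then place the coefficient of $2\log\log R$ between $d-1$ and $d$. An extra argument shows that the lower value is correct.

**Theorem 4.** *(Iterated-Logarithm Bound). Let $p\in\{1,\infty\}$, let Assumptions 1 and 3 hold, and let $|\ell|\le\sigma$. With probability at least $1-\delta$,*

$$\Delta(S)\le\sigma\sqrt{\frac{2(d-1)\log\log R+2\log(1/\delta)}n}+c\sigma\sqrt{\frac dn}.$$

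The choice of norm has no effect on the leading term for nonconvex losses. For bounded convex losses, it changes the order of growth in $R$.

## 5 LIMITATION AND FUTURE WORK

We have not computed $c$, so we make no claim of numerical improvement at a particular sample size. Evaluating $\mathcal N(\hat L)$ requires a $2d$-dimensional volume, and we give no efficient algorithm for it. When $\mathcal N(F)$ is polylogarithmic in $R$, Theorems 1 and 2 can differ by the factor $\sqrt{1-1/d}$. We close this gap only in the setting of Theorem 4. Finally, the lower bound saturates at $\sigma$ when $n$ is much smaller than $\log\mathcal N(F)$, and it does not rule out better guarantees for a particular algorithm.

## REFERENCES

Anonymous. A data processing inequality framework for generalization bounds. Under review at ICLR, 2027.

S. Arya, G. D. da Fonseca, and D. M. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.

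I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 88, 1987.

E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

G. Carlier. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. *SIAM Journal on Optimization*, 33, 2023.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024. arXiv:2311.05398.

H. Cheng, Y. Zheng, M. Molinaro, and A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

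D. Faifman, C. Vernicos, and C. Walsh. Volume growth of Funk geometry and the flags of polytopes. arXiv:2306.09268, 2023.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016. arXiv:1608.04414.

M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142, 2020.

J. Saint-Raymond. Sur le volume des corps convexes symétriques. *Séminaire d'Initiation à l'Analyse*, 1981.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. 2nd edition, Cambridge University Press, 2014.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, Springer, 2005.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

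M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

# APPENDIX

## A PROOFS

### A.1 Preliminary Definitions and Auxiliary Results

Rescaling hypotheses and losses leaves $\mathcal N(F)$ unchanged, so we take $W=\sigma=1$ and $C=R$. We drop the subscript $F$. Let $B_p$ be the unit $p$-norm ball, let $\omega_d=|B_2|\le(2\pi e/d)^{d/2}$, and let $K^\circ=\{v:\langle v,k\rangle\le1\ \forall k\in K\}$.

We use three facts about a convex body $K\subset\mathbb R^d$ (Schneider, 2014, Chapter 10; Bourgain & Milman, 1987).

- *Blaschke–Santaló.* If the centroid of $K$ is $0$, then $|K||K^\circ|\le\omega_d^2$.
- *Bourgain–Milman.* If $K=-K$, then $|K||K^\circ|\ge(cd)^{-d}$.
- *Rogers–Shephard.* $|K-K|\le4^d|K|$.

We also use the norm $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$ (Vershynin, 2018, Sections 2.5–2.6). Centering increases it by at most a constant factor. For independent copies of a centered $X$, the sum $n^{-1/2}|\sum_iX_i|$ exceeds $c\|X\|_{\psi_2}\sqrt{\log(2/\delta)}$ with probability at most $\delta$. Assumption 2 gives $\|\ell(w,Z)-L(w)\|_{\psi_2}\le c$. Define the pseudometric

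$$\rho(w,u)=\|\ell(w,Z)-L(w)-\ell(u,Z)+L(u)\|_{\psi_2}.$$

Since $F$ has a convex $R$-Lipschitz extension to $\mathbb R^d$, each $w\in\mathcal W$ has a slope $g_w$ with $\|g_w\|_q\le R$ and $D(w,g_w)=0$. Write $G^t(w)=\{g\in2RB_q:D(w,g)\le t\}$, so that $G=G^1$.

**Lemma 1.** *The sets $G^t(w)$ are compact and convex. For $\theta\in[0,1]$,*

$$g_w+\theta\,(G^t(w)-g_w)\subseteq G^{\theta t}(w).\tag{4}$$

*Moreover, for all $u,w\in\mathcal W$ and $h,g,g'\in\mathbb R^d$,*

$$D(w,g_w+h)\le\|h\|_q-\langle h,w\rangle,\tag{5}$$

$$\langle u-w,g-g'\rangle\le D(u,g')+D(w,g).\tag{6}$$

*Proof.* The function $D(w,\cdot)$ is continuous and convex, and it vanishes at $g_w$. This gives the first claim and (4). The subgradient inequality gives $D(w,g_w+h)\le\max_{u\in\mathcal W}\langle h,u-w\rangle$, which is (5). For (6), add $D(w,g)\ge F(w)+\langle g,u-w\rangle-F(u)$ and $D(u,g')\ge F(u)+\langle g',w-u\rangle-F(w)$. □

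**Lemma 2.** *(Chaining with a Sharp First Step). Let the loss be continuous in $w$ and satisfy Assumption 2. Suppose $N_0\ge1$ and, for each $r\in(0,1]$, the space $(\mathcal W,\rho)$ has an $r$-net of size at most $N_0(c/r)^{2d}$. Then, with probability at least $1-\delta$,*

$$\sqrt n\,\Delta(S)\le\sqrt{2\log(N_0/\delta)}+c\sqrt d .$$

*Proof.* Put $\nu=\sqrt n(\hat L-L)$, $J=\log(N_0/\delta)$ and $r_k=2^{-k}\sqrt{d/(d+J)}$. Let $\Lambda_k$ be an $r_k$-net as in the hypothesis. Since $d\log(1+J/d)\le2\sqrt{dJ}$,

$$\log(2^{k+2}\,\#\Lambda_k/\delta)\le J+2\sqrt{dJ}+cd(k+1).\tag{7}$$

Assumption 2 gives $P(|\nu(w)|>t)\le2e^{-t^2/2}$. By (7) and a union bound, $\max_{\Lambda_0}|\nu|\le\sqrt{2J}+c\sqrt d$ except with probability $\delta/2$.

For $k\ge1$, link each point of $\Lambda_k$ to a point of $\Lambda_{k-1}$ within distance $r_{k-1}$. Except with probability $2^{-k-1}\delta$, all increments of $\nu$ along these links have absolute value at most

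$$c\,r_{k-1}\sqrt{(J+d)(k+1)}\le c\,2^{-k}\sqrt{d(k+1)} .$$

Summing over $k$ proves the bound on $\bigcup_k\Lambda_k$. For a fixed $w$, the variable $\nu(w)$ is a limit in probability of values of $\nu$ on this union, hence an almost sure limit along a subsequence. The bound therefore extends to a countable norm-dense subset of $\mathcal W$, and then to $\mathcal W$ by continuity. □

**Lemma 3.** *Let $\Sigma_1,\dots,\Sigma_N$ be independent sums of $n$ independent uniform signs. With probability at least $3/4$,*

$$\max_j\Sigma_j/n\ge\tanh\sqrt{2\log N/n}-4/\sqrt n .$$

*Proof.* Put $u=\sqrt{2\log N}-2$. If $u\le0$, the right side is at most $-2/\sqrt n$, and Chebyshev's inequality for $\Sigma_1$ suffices.

Otherwise let $\lambda=u/\sqrt n$, and tilt the signs of $\Sigma_1$ by the density $e^{\lambda\Sigma_1}/\cosh^n\lambda$. Under the tilted law, the event $|\Sigma_1-n\tanh\lambda|\le2\sqrt n$ has probability at least $3/4$. Differentiation shows that $\lambda\tanh\lambda-\log\cosh\lambda\le\lambda^2/2$, so the density is at most $e^{u^2/2+2u}=N/e^2$ on this event. Hence

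$$P(\Sigma_1\ge n\tanh\lambda-2\sqrt n)\ge\tfrac34e^2/N\ge5/N .$$

Some $\Sigma_j$ reaches this level with probability at least $1-e^{-5}$. The claim follows because $\tanh$ is $1$-Lipschitz. □

**Proposition 1.** *(Prior Mass). Consider a problem in $\mathcal C(F)$, and let $Q$ have density $d^d|G(u)|/\mathcal N(F)$ on $\mathcal W$. For all $w\in\mathcal W$ and $\epsilon\in(0,1/12]$,*

$$Q\{u:\rho(u,w)\le c\epsilon\}\ge\frac{(\epsilon^2/c)^d}{\mathcal N(F)} .$$

*Proof.* Put $K=G(w)-g_w$ and $M=(K-K)^\circ$. By (5) and the definition of $G$, we have $\frac12B_q\subseteq K\subseteq3RB_q$. The body $M$ is symmetric, and $|\langle k,v\rangle|\le1$ for $k\in K$ and $v\in M$. The Bourgain–Milman and Rogers–Shephard inequalities give

$$|K||M|\ge(cd)^{-d}.\tag{8}$$

*Step 1: $F$ is nearly affine on $w+M$.* For $u\in\mathbb R^d$ define

$$\tilde F(u)=\min_{u'\in\mathcal W}\{F(u')+2R\|u-u'\|_p\},\qquad a(u)=F(w)+\langle g_w,u-w\rangle,\qquad f=\tilde F-a .$$

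The function $\tilde F$ is convex, $2R$-Lipschitz, and equal to $F$ on $\mathcal W$. Thus $f$ is convex and $3R$-Lipschitz, with $f(w)=0$. Since $a\le F$ on $\mathcal W$ and $a$ is $R$-Lipschitz,

$$f(u)\ge R\,(\|u\|_p-1)_+ .\tag{9}$$

Take $v\in M$ and a subgradient $h$ of $f$ at $w+v$. Put $b=\langle h,v\rangle-f(w+v)$. Then $f(u)\ge\langle h,u-w\rangle-b$ for every $u$, so $b\ge0$ and $D(w,g_w+h)\le b$. Also $\|g_w+h\|_q\le2R$, because $g_w+h$ is a subgradient of $\tilde F$. By (4), $h/(1+b)\in K$. Therefore $\langle h,v\rangle\le1+b$, which says that $f(w+v)\le1$.

Convexity and (9) now give

$$f(w+y)\le\epsilon\quad\text{and}\quad\|w+y\|_p\le1+\epsilon/R\qquad\text{for }y\in\epsilon M .$$

*Step 2: moving into $\mathcal W$.* Define the affine map $T(y)=(w+y)/(1+\epsilon/R)$. For $y\in\epsilon M$ we have $T(y)\in\mathcal W$ and $\|T(y)-w-y\|_p\le\epsilon/R$. Consequently

$$0\le f(T(y))\le4\epsilon,\qquad|\langle k,T(y)-w\rangle|\le4\epsilon\quad\text{for }k\in K.\tag{10}$$

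Let $V=T(\epsilon^2M)$. Its volume is at least $(\epsilon^2/2)^d|M|$.

*Step 3: $V$ is close to $w$ in $\rho$.* The random function $Y(u)=\ell(u,Z)-a(u)$ is convex and $3R$-Lipschitz on $\mathcal W$. Its mean is $L-F+f$, which has absolute value at most $2$ on $T(\epsilon M)$. So $\|Y(u)\|_{\psi_2}\le c$ there. For $y\in\epsilon M$, convexity along a line gives

$$\epsilon\,[Y(T(0))-Y(T(-y))]\le Y(T(\epsilon y))-Y(T(0))\le\epsilon\,[Y(T(y))-Y(T(0))].$$

Moreover $|Y(T(0))-Y(w)|\le3\epsilon$. Hence $\|Y(u)-Y(w)\|_{\psi_2}\le c\epsilon$ for $u\in V$, and centering gives $\rho(u,w)\le c\epsilon$.

*Step 4: the mass of $V$.* Let $u\in V$, $k\in K$ and $g=g_w+k/2$. By (4) and (10),

$$D(u,g)=D(w,g)+f(u)-\tfrac12\langle k,u-w\rangle\le\tfrac12+6\epsilon\le1 .$$

So $G(u)\supseteq g_w+K/2$. It follows that $Q(V)\ge d^d2^{-d}|K||V|/\mathcal N(F)$, and (8) completes the proof. □

**Proposition 2.** *(Planes with Private Points). For each $\eta\in(0,1]$ there are*

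$$N\ge\Big(\frac\eta{140}\Big)^d\frac{\mathcal N(F)}{12\log R}$$

*pairs $(w_j,g_j)\in\mathcal W\times2RB_q$ with $D(w_j,g_j)\le\eta$ and $D(w_k,g_j)>2$ whenever $k\ne j$.*

*Proof.* By (5), $|G(w)|$ lies between $2^{-d}|B_q|$ and $(2R)^d|B_q|$. So $\mathcal W$ is covered by at most $1+\log(4R)\le3\log R$ sets of the form $U=\{w:v\le|G(w)|<e^dv\}$. One of them satisfies

$$(ed)^d\,v\,|U|\ge\frac{\mathcal N(F)}{3\log R}.\tag{11}$$

For $w\in U$, let $\bar g(w)$ be the centroid of $G^\eta(w)$, and put $K_w=G^\eta(w)-\bar g(w)$. By (4), $|K_w|\ge\eta^dv$. Define the cap

$$E(w)=\{u\in\mathcal W:D(u,\bar g(w))\le2\}.$$

By (6), $E(w)\subseteq w+3K_w^\circ$. The Blaschke–Santaló inequality gives

$$|E(w)|\le\frac{3^d\omega_d^2}{\eta^dv}\le\kappa:=\frac1v\Big(\frac{6\pi e}{d\eta}\Big)^d .$$

Draw $m=\lceil|U|/(2\kappa)\rceil$ independent uniform points $w_j$ from $U$, and set $g_j=\bar g(w_j)$. The expected number of ordered pairs $j\ne k$ with $w_k\in E(w_j)$ is at most $m(m-1)\kappa/|U|\le m/2$. Choose an outcome with at most $m/2$ such pairs and delete one point from each pair. At least $m/2\ge|U|/(4\kappa)$ points remain. The claim follows from (11) and $6\pi e^2<140$. □

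### A.2 Proof of Theorem 1

Fix $r\in(0,1]$. Points at pairwise $\rho$-distance greater than $r$ have disjoint closed balls of radius $r/2$. By Proposition 1, each ball has $Q$-mass at least $(r/c)^{2d}/\mathcal N(F)$. A maximal such set is therefore an $r$-net with at most $\mathcal N(F)(c/r)^{2d}$ points. Apply Lemma 2 with $N_0=\mathcal N(F)$. This is at least $1$ by Theorem 3, whose proof is independent of the present one. □

### A.3 Proof of Theorem 2

Put $H'=\log(\mathcal N(F)/\log R)$, which is positive by Theorem 3. Apply Proposition 2 with $\eta=\sqrt{d/(d+H')}$. Since $d\log(1/\eta)\le\sqrt{dH'}$,

$$\log N\ge H'-\sqrt{dH'}-cd\ge(\sqrt{H'}-\sqrt d/2)^2-cd .$$

As $N\ge1$, it follows that

$$\sqrt{\log N}\ge\sqrt{H'}-c\sqrt d.\tag{12}$$

The function $a_j(w)=F(w)-D(w,g_j)+2$ is affine with slope $g_j$, and $a_j\le F+2$. Let $Z=(\xi_1,\dots,\xi_N)$ be uniform on $\{-1,1\}^N$, and define

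$$\ell(w,Z)=\max\Big\{F(w),\ \max_{j:\,\xi_j=-1}a_j(w)\Big\}-1 .$$

This loss is convex and $2R$-Lipschitz, and $|\ell-F|\le1$. By Hoeffding's lemma, the problem lies in $\mathcal C(F)$.

For $j\ne k$ we have $a_j(w_k)<F(w_k)$. Hence

$$L(w_k)-\ell(w_k,Z)=b_k\xi_k,\qquad b_k=1-\tfrac12D(w_k,g_k)\in[1-\eta/2,\,1].$$

By Lemma 3, with probability at least $3/4$,

$$\max_k\big(L(w_k)-\hat L(w_k)\big)\ge(1-\eta/2)\tanh\sqrt{2\log N/n}-4/\sqrt n .$$

Now use (12), the Lipschitz property of $\tanh$, and $\eta\tanh\sqrt{2H'/n}\le\sqrt{2d/n}$ to obtain (2). □

Replacing $F$ by $\tilde F$ inside the maximum extends this loss to $\mathbb R^d$ with the same properties, since $a_j\le\tilde F+2$ everywhere.

### A.4 Proof of Theorem 3

*Upper bound.* We use Minty's coordinate $y=w+\tau g$, with $\tau=d^{1/q-1/p}/R$. Let $\pi(y)$ minimize $F(u)+\|u-y\|_2^2/(2\tau)$ over $\mathcal W$. Then $(y-u)/\tau$ is a subgradient of $F$ on $\mathcal W$ at $u=\pi(y)$, so

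$$D(w,g)\ge F(w)-F(u)-\langle g,w-u\rangle\ge\Big\langle\frac{y-u}\tau-g,\ w-u\Big\rangle=\frac{\|w-u\|_2^2}\tau .$$

This is the inequality of Carlier (2023). If $g\in G(w)$, it places $w$ in the Euclidean ball of radius $\sqrt\tau$ around $\pi(y)$. Hölder's inequality also gives $\|y\|_1\le d^{1/q}+2\tau Rd^{1/p}=3d^{1/q}$. Changing variables from $(w,g)$ to $(w,y)$,

$$\mathcal N(F)\le d^d\,\tau^{-d}\,\frac{(6d^{1/q})^d}{d!}\,\omega_d\tau^{d/2}\le\big(6e\sqrt{2\pi eR}\big)^d\le(68\sqrt R)^d .$$

*Lower bound.* By (5), $\int|G(w)|\,dw$ is at least the volume of

$$E=\{(w,h):\|w\|_p\le1,\ \|h\|_q\le R,\ \|h\|_q-\langle h,w\rangle\le1\}.$$

This set is invariant under changing the signs of $w_i$ and $h_i$ together. So $|E|\ge2^d|E_+|$, where $E_+$ is the part with all coordinates positive. As in the treatment of unconditional bodies by Saint-Raymond (1981), we pass to coordinatewise products. The substitution $x_i=w_ih_i$, $y_i=\log w_i$ preserves volume.

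Fix $x\in(0,(R-1)/d]^d$, and set

$$x_i'=x_i+1/d,\qquad m=\sum_ix_i'\le R,\qquad w_i^*=(x_i'/m)^{1/p},\qquad h_i^*=m\,(x_i'/m)^{1/q}.$$

Then $\|w^*\|_p=1$, $\|h^*\|_q=m$ and $w_i^*h_i^*=x_i'$. Suppose $x_i/h_i^*\le w_i\le w_i^*$ for all $i$. Then $h_i\le h_i^*$, so $\|h\|_q-\langle h,w\rangle\le m-\sum_ix_i=1$ and $(w,h)\in E_+$. The allowed interval for $y_i$ has length $\log(x_i'/x_i)\ge1/(1+d\,x_i)$. Integrating over $x$ gives $|E_+|\ge(d^{-1}\log R)^d$.

*A risk with large volume.* Put $\alpha=d^{-1/p}$ and $\beta=Rd^{-1/q}$, so that $\alpha\beta=R/d$. Let

$$F(w)=\sum_i\max_{|s|\le\beta}\Big(sw_i-\frac{\alpha s^2}{2\beta}\Big).$$

This sum of Huber functions is convex and $R$-Lipschitz. Suppose $|w_i|\le\alpha/2$ and $|g_i-\beta w_i/\alpha|\le\beta/\sqrt R$ for all $i$. Then $w\in\mathcal W$ and $|g_i|\le\beta$. Maximizing over all of $\mathbb R^d$ in the definition of $D$ gives

$$D(w,g)\le\frac\alpha{2\beta}\sum_i(g_i-\beta w_i/\alpha)^2\le\frac12 .$$

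These pairs have volume $(2\alpha\beta/\sqrt R)^d=(2\sqrt R/d)^d$. □

### A.5 Proof of Corollary 1

Write $\Delta=\Delta(S)$. Since $D_{\hat L}\le D_L+2\Delta$, inclusion (4) gives $\mathcal N(L)\le(1+2\Delta)^d\mathcal N(\hat L)$. Put $\hat J=\log(\mathcal N(\hat L)/\delta)$. On the event of Theorem 1 with $F=L$,

$$y:=\sqrt n\,\Delta-c\sqrt d\le\sqrt{2\hat J+4d\Delta}.$$

If $y\le0$ we are done. Otherwise, $d\le\sqrt{dn}$ gives $y^2\le2\hat J+4\sqrt d\,y+4cd$. Completing the square yields $y\le\sqrt{2\hat J}+O(\sqrt d)$. □

## B SPECIALIZED BOUNDS FOR THE EXAMPLES

### B.1 Proof of Corollary 2

For each $k\ge1$, apply Theorem 1 with $F=L$ on the ball of radius $4^k\sigma/C$, with failure probability $\delta_k=\delta/(2k^2)$. These probabilities sum to less than $\delta$. The smallest such ball containing $w$ has $4^k\le4R(w)$ and $k\le2\log R(w)$. Put $A=d\log R(w)+2\log(1/\delta)$. By (3), on that ball,

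$$\sqrt{2\log(\mathcal N(L)/\delta_k)}\le\sqrt{A+4\log k+cd}\le\sqrt A+\frac{2\log k}{\sqrt A}+c\sqrt d .$$

The middle term is bounded because $A\ge k/2$. □

### B.2 The volume of a constant risk

For $F=0$ we have $D(w,g)=\|g\|_q-\langle g,w\rangle$.

*The case $p=2$, $d\ge2$.* If $\|g\|_2=r$, the admissible $w$ form a cap of depth $\min\{2,1/r\}$. An enclosing cylinder shows that its volume is at most $2^{(d-1)/2}\omega_{d-1}r^{-(d+1)/2}$. For $r\ge1$, an inscribed cone shows that it is at least $d^{-1}\omega_{d-1}r^{-(d+1)/2}$. Multiply by $d\,\omega_dr^{d-1}$ and integrate over $[0,2R]$ and $[R,2R]$, respectively. Since $d^d\omega_d\omega_{d-1}=e^{O(d)}$, this gives $\mathcal N(0)=e^{O(d)}R^{(d-1)/2}$.

*The case $p=\infty$.* Put $t_i=1-\operatorname{sign}(g_i)w_i\in[0,2]$. The constraints are $\sum_i|g_i|t_i\le1$ and $\sum_i|g_i|\le2R$. Their indicator is at most $\exp\big(2d-d\sum_i|g_i|(t_i+\frac1{2R})\big)$. Integrating over $g$ and then $t$,

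$$\mathcal N(0)\le\big(2e^2\log(1+4R)\big)^d\le\big(15\log(1+4R)\big)^d.\tag{13}$$

*The case $p=1$.* Let $\zeta$ and $\theta$ be the radial projections onto the unit spheres of independent uniform points of $B_p$ and $B_q$. In polar coordinates,

$$\mathcal N(0)=d^{d+2}|B_p||B_q|\int_0^1\!\!\int_0^{2R}(tr)^{d-1}\,P\big(r(1-t\langle\zeta,\theta\rangle)\le1\big)\,dr\,dt .$$

This expression is symmetric in $p$ and $q$, so (13) also holds for $p=1$.

### B.3 Proof of Theorem 4

If $R<d$, then (13) gives $\mathcal N(0)\le c^d(\log R)^{d-1}$, and Theorem 1 suffices. Assume $R\ge d$. We chain over rays instead of points. For $w,w'$ on the unit sphere, put

$$\rho_\infty(w,w')=\sup_{z}\sup_{t\in[0,1]}|\ell(tw,z)-\ell(tw',z)| .$$

*Step 1: for $r\in(0,1]$, the sphere has an $r$-net for $\rho_\infty$ of size at most $(\log R)^{d-1}(c/r)^{2d}$.*

The sphere has at most $2^d$ facets. Within its affine hull, each facet is defined by the nonnegativity of affine functions, which we call slacks. For $p=\infty$ they are $1\pm w_i$, over the $d-1$ free coordinates. For $p=1$ they are $|w_1|,\dots,|w_d|$, with signs fixed by the facet.

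Move $w$ a fraction $r/(4R)$ of the way to the center of its facet. This costs at most $r/2$ in $\rho_\infty$, and it makes every slack at least $r/(4Rd)\ge r/(4R^2)$.

Next, suppose that all slacks of two points $w,w'$ in a facet agree within a factor $1+r/4$. Then $w+\frac4r(w'-w)$ lies in the facet. Convexity and $|\ell|\le1$ give $\ell(tw',z)-\ell(tw,z)\le r/2$. By symmetry, $\rho_\infty(w,w')\le r/2$.

Parametrize the relative interior of the facet by $d-1$ coordinates: $y_i=\log\frac{1+w_i}{1-w_i}$ if $p=\infty$, and $y_i=\log|w_i/w_d|$ if $p=1$. The logarithm of each slack is $2$-Lipschitz for $\|y\|_\infty$, and the moved points satisfy $\|y\|_\infty\le\log(8R^2/r)$. Cover this range by boxes of side $r/10$ and choose one point in each. Within a box, slacks agree within a factor $e^{r/5}\le1+r/4$. There are at most $(c\log R/r^2)^{d-1}$ boxes, which proves the claim.

*Step 2: deviation along one ray.* Let $\phi_t(z)$, $t\in[0,1]$, satisfy $|\phi_t|\le b\le1$. Suppose that $t\mapsto\phi_t(z)$ is continuous with total variation at most $8$ for every $z$. We claim that, with probability at least $1-\delta'$,

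$$\sqrt n\,\sup_t\Big|\frac1n\sum_i\phi_t(Z_i)-\mathbb E\phi_t(Z)\Big|\le b\sqrt{2\log(1/\delta')}+c\sqrt b.\tag{14}$$

For any sample, cut $[0,1]$ into at most $1+16/\epsilon^2$ intervals, on each of which the sample average of the variation is at most $\epsilon^2/2$. Each interval has empirical $L_2$ diameter at most $\epsilon$. Symmetrization and Dudley's entropy integral (Wainwright, 2019, Chapters 4–5) bound the mean of the left side of (14) by

$$c\int_0^b\sqrt{\log(c/\epsilon)}\,d\epsilon\le c\sqrt b .$$

Changing one observation changes the left side by at most $2b/\sqrt n$. By the bounded differences inequality, it exceeds its mean by $s$ with probability at most $e^{-s^2/(2b^2)}$. This proves (14).

*Step 3: chaining.* A convex function on $[0,1]$ with values in $[-1,1]$ has total variation at most $4$. Repeat the proof of Lemma 2 with $N_0=(\log R)^{d-1}$ and the nets of Step 1, taking $\delta'=2^{-k-1}\delta/\#\Lambda_k$ at level $k$.

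At level $0$, apply (14) to $\phi_t=\ell(tw,\cdot)$ with $b=1$. At level $k\ge1$, apply it to $\phi_t=\ell(tw,\cdot)-\ell(tw',\cdot)$ for each link, with $b=r_{k-1}$. By (7), the first terms of (14) sum to at most $\sqrt{2J}+c\sqrt d$, and the second terms sum to a constant. Approximation in $\rho_\infty$ is uniform in $t$ and $z$, so the bound holds on every ray. □

### B.4 Verification of Table 1

*Upper bounds.* For the first row, $\rho(w,u)\le cR\|w-u\|_p$, so Lemma 2 applies with $N_0=R^d$. The second row follows from Theorem 1 and (3). The third follows from Theorem 1 and Appendix B.2, and the fourth is Theorem 4.

*Lower bounds.* For the first row, choose at least $(R/2)^d$ points $w_j\in\mathcal W$ at pairwise distance at least $2/R$. With independent uniform signs $\xi_j$, the loss $\sum_j\xi_j(1-R\|w-w_j\|_p)_+$ is $R$-Lipschitz and bounded by $1$. Apply Lemma 3 at the points $w_j$.

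For the other rows, apply Theorem 2 with $R/2$ in place of $R$, so that the loss is $R$-Lipschitz. Use the Huber risk for the second row and $F=0$ for the last two. When $F=0$, the constructed loss is bounded by $1$.

In each case we obtain the lower bound $\tanh\sqrt{A'/n}-c\sqrt{d/n}$ for some $A'\ge0$. In the first and fourth rows, $A'\ge A-cd$, using (3) for the fourth. In the second and third rows, $A'\ge A-2\log\log R-cd$ and $A\ge\log R$, so that

$$\sqrt{A-2\log\log R}\ge\sqrt A-\frac{2\log\log R}{\sqrt{\log R}}\ge\sqrt A-2 .$$

Thus $\sqrt{A'}\ge\sqrt A-c\sqrt d$ in all four rows. Finally, $\tanh x\ge x-x^3/3$ and $n\ge A^{3/2}$ give $\tanh\sqrt{A/n}\ge\sqrt{A/n}-1/\sqrt n$. □
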